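# Exact line attractors without spectral outliers in infinite random networks with correlated rank-one structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a feedback loop on a random recurrent network adds a rank-one term that is correlated with the random weights. For readouts that are linear in the feedback vector, Schuessler *et al.* found that spectral outliers determine the fixed points, and that at most one non-trivial pair is stable. Here we determine how much more the same architecture can do. We consider tanh networks of infinite size, with any nonzero random strength $g$, and any compact segment of the non-chaotic part of the fixed point manifold away from the origin. We construct a rank-one perturbation of finite norm that turns the whole segment into an exact line attractor. Both of its vectors have Gaussian entries, and it creates no outlier. Without the random connectivity, no readout of finite norm achieves this. More generally, every feedback function of Gevrey order below $3/2$ can be implemented exactly, and the value $3/2$ cannot be increased. At a fixed, sufficiently large norm, the maximal number of stable fixed points with margin $\mu$ on the segment grows as $[\log(1/\mu)]^{3/2}$. For $g<1/2$, we deduce that large finite networks can have any prescribed number of stable fixed points, at bounded norm and without outliers.

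## I. Introduction

A circuit that stores a quantity in persistent activity needs a stable state for each value to be stored. In reservoir computing, such states are created by training a readout and feeding its output back into a random network [1, 2]. The resulting connectivity is a random matrix plus a rank-one term, and the two are correlated.

Schuessler *et al.* [3] developed a theory of these correlations, extending work on the uncorrelated case [4]. They showed that all fixed points lie on a one-dimensional manifold that does not depend on the readout. For their Gaussian readouts, each pair of fixed points corresponds to an outlier of the connectivity spectrum, and only the largest can be stable. The norm required also grows exponentially with the number of outliers. They left open how far this picture extends to other readouts.

Several studies show that it does not extend unchanged. Least-square readouts produce a finite set of prescribed fixed points, although some may be unstable [5]. Low-rank networks with several populations support multiple stable states [6]. Training on a sample of points yields approximate continuous attractors in random networks [7], and such approximations have been studied in general [8]. The exact continuous attractors that we know of in this setting rely on linear responses [9], or on a continuous symmetry, as for the rank-two ring [3, 4]. A rank-one tanh network has neither. One might therefore expect that storing ever more states on its manifold requires ever larger weights.

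Here we show that in the limit of infinite size it does not. A readout of finite norm can make an entire segment of the manifold an attractor. The readout can be chosen with Gaussian entries and with no outlier in the spectrum. The effect is present for arbitrarily weak random connectivity and absent without it. We then show that what limits the number of states is their robustness, for which we obtain matching upper and lower bounds. Complete proofs are given in the appendices.

## II. Network model

We use the model of Ref. [3],

$$\dot{\mathbf x}=-\mathbf x+(J+\mathbf m\mathbf n^T)\,\phi(\mathbf x),\qquad \phi=\tanh, \tag{1}$$

with independent $J_{ij}\sim\mathcal N(0,g^2/N)$ and $m_i\sim\mathcal N(0,1)$. The readout $\mathbf n$ may depend on $J$ and $\mathbf m$, and its entries scale as $1/N$.

For $N\to\infty$, a vector is described by a random variable, its typical entry. The normalized scalar product becomes $u\cdot v=\mathbb E[uv]$. Multiplication by $J/g$ preserves scalar products and returns jointly Gaussian variables independent of $m$.

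Accordingly, let $\mathcal G$ be a Hilbert space of centered, jointly Gaussian variables, and $\mathcal H$ the space of their square-integrable functions. The matrix $J/g$ becomes a linear isometry $V:\mathcal H\to\mathcal G$ with

$$\mathcal G=\mathrm{span}(m,\xi)\oplus V\mathcal H .$$

Here $m$ and $\xi$ are independent standard Gaussians, and $\xi$ allows for noise in the initial condition. The *infinite network* is the equation

$$\dot x=-x+gV\phi(x)+\big(n\cdot\phi(x)\big)\,m,\qquad x\in\mathcal G. \tag{2}$$

A readout is any $n\in\mathcal H$. It stands for $N\mathbf n$, and $\|n\|$ is the limit of the Frobenius norm of $\mathbf m\mathbf n^T$. Appendix A constructs these spaces, and Appendix G proves that Eq. (2) is the limit of Eq. (1).

Outliers are determined by the overlaps $\mathbf n^TJ^k\mathbf m$ [3], which become

$$\theta_k=g^k\,n\cdot e_k,\qquad e_k=V^km .$$

The $e_k$ are orthonormal. We call a readout **silent** if $n=Vw$ with $w$ orthogonal to $\mathcal G$. A silent readout is Gaussian, because it lies in $\mathcal G$. All its overlaps vanish, because $Vw\cdot m=0$ and $Vw\cdot e_{k+1}=w\cdot e_k=0$.

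## III. Fixed points along the manifold

### A. Feedback function

Clamping the feedback to a value $\kappa>0$, as in Refs. [3, 5], gives the equation of the manifold,

$$x(\kappa)=gV\phi(x(\kappa))+\kappa m. \tag{3}$$

The standard deviation $\sigma=\|x\|$ obeys

$$\sigma^2=\kappa^2+g^2\langle\phi^2\rangle, \tag{4}$$

where brackets denote the average over $\mathcal N(0,\sigma^2)$. We write $a=\langle\phi'\rangle$ for the mean slope and $r=g\langle\phi'^2\rangle^{1/2}$ for the bulk radius of the stability matrix.

The non-chaotic part of the manifold, $r<1$, is a half-line $\kappa>\kappa_{\min}$, with $\kappa_{\min}=0$ for $g\le1$. There Eq. (3) has a unique solution (Appendix A). **Throughout, $I$ is a fixed compact interval of positive length in $(\kappa_{\min},\infty)$.** Positive constants $c,C$ depend only on $g$ and $I$, and may change from line to line.

The *feedback function* of a readout is

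$$f_n(\kappa)=n\cdot\phi(x(\kappa)).$$

The fixed points of Eq. (2) with feedback in $I$ are the states $x(\kappa)$ with $f_n(\kappa)=\kappa$.

### B. Two rigid cases

In two reference cases, a bound $\|n\|\le B$ limits the number of these fixed points.

(i) *Readouts linear in $m$.* The readouts constructed in Ref. [3] lie in the closed span of the $e_k$. Gaussian integration by parts gives $e_k\cdot x=\kappa(ga)^k$, so fixed points are zeros of $1-\sum_k\theta_ka^{k+1}$. This function is holomorphic for $|a|<1/g$ and equals one at the origin. Also, $ga\le r<1$ and $a$ is strictly monotonic in $\kappa$. Jensen's formula thus allows at most $C\log(2+B)$ fixed points in $I$.

(ii) *No random connectivity.* For $g=0$, the function $f_n(\kappa)=\mathbb E[n\tanh(\kappa m)]$ is holomorphic for $\Re\kappa>0$, with local bounds depending only on $B$. Suppose the number of fixed points in $I$ were unbounded. By the theorems of Montel and Hurwitz, a limit of such functions would equal $\kappa$ identically. This contradicts $|f_n|\le B$ on the real axis.

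Neither case allows a line attractor at finite norm.

### C. Arbitrary feedback functions

A function has Gevrey order $p$ if its $k$th derivative is bounded by $A^{k+1}(k!)^p$ for some $A$ and all $k$. Order one means analytic. Every order $p>1$ includes bump functions with compact support.

**Result 1.** *Let $g>0$, and let $f$ be a real function of Gevrey order $p<3/2$ on a neighborhood of $I$. The infinite network has a silent readout $n$ of finite norm with the following properties.*

1. *$f_n=f$ on $I$.*
2. *A fixed point $x(\kappa)$ with $\kappa\in I$ is exponentially stable if $f'(\kappa)<1$, and unstable if $f'(\kappa)>1$.*
3. *If $f(\kappa)\equiv\kappa$, the segment $\{x(\kappa):\kappa\in I\}$ is a line attractor. That is, each interior point is Lyapunov stable, and trajectories starting sufficiently close to it converge exponentially to a point of the segment.*

One consequence is that the least-square readout for any set of target fixed points in $I$ has norm at most $C$, however many targets there are. Another is that the fixed points can form any closed subset of $I$. To see this, add to the line attractor the readouts of countably many non-negative bumps covering the complement, with rapidly decreasing weights.

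The construction uses the angle $\alpha$ between the state and the feedback vector,

$$\cos\alpha=\kappa/\sigma .$$

For $g=0$ this angle vanishes. For $g>0$ it varies along the manifold and serves as a coordinate.

A readout that is a Hermite polynomial of degree $j$ can produce an oscillation $\cos(d\alpha)$, at two costs. The Hermite coefficients of tanh decay as $e^{-c\sqrt j}$, and the harmonic $d$ has weight about $e^{-d^2/j}$ within degree $j$. The choice $j=d^{4/3}$ gives a total cost $\exp(Cd^{2/3})$. This grows more slowly than the Fourier coefficients of $f$ decay.

Both estimates are classical [10, 11] and have been used for the spectra of kernels on spheres [12, 13]. The difficulty in a recurrent network is that the manifold is defined implicitly in an infinite-dimensional space, and that the identity $f_n=f$ must be exact. Appendices C and D address these points.

### D. Stability

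The feedback function alone does not determine stability, since oscillatory instabilities can occur [5]. Let $R$ denote multiplication by $\phi'(x(\kappa))$. For a perturbation proportional to $e^{st}$, set $z=1/(1+s)$. The open-loop gain is

$$G_n(\kappa,z)=\sum_{k\ge0}z^{k+1}\;n\cdot R\,(gVR)^km, \tag{5}$$

and $G_n(\kappa,1)=f_n'(\kappa)$. The half-plane $\Re s\ge0$, together with $s=\infty$, corresponds to the disk $\mathbb D=\{|z-\tfrac12|\le\tfrac12\}$.

Rivkind and Barak suggested that directions unused by the least-square readout could improve stability [5]. We give an explicit family of stabilizing directions. The coordinates $y_k=e_k\cdot x$ form a geometric sequence on the manifold, so the expressions $y_0y_{k+1}-y_1y_k$ vanish there. Readouts built from them respond only to transients. Appendix E shows that they suffice to achieve

$$|G_n(\kappa,z)-zf_n'(\kappa)|\le\epsilon\,|1-z|\quad\text{on } I\times\mathbb D, \tag{6}$$

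for any $\epsilon>0$ and without changing $f_n$. Once $\epsilon<1$, stability is that of the scalar equation $\dot\kappa=f_n(\kappa)-\kappa$, in the sense stated in Result 1.

## IV. Number of stable fixed points

Since the norm alone does not limit the number of states, we ask how robust they can be. We define the *margin* of a fixed point as $1-f_n'(\kappa)$. Its inverse is the sensitivity of $\kappa$ to a small constant input along $m$.

Let $K(B,\mu)$ be the largest number of stable fixed points in $I$ with margin at least $\mu$. The maximum is over all readouts with $\|n\|\le B$, Gaussian or not.

**Result 2.** *Let $g>0$. In the infinite network:*

1. *Every readout satisfies $|f_n^{(k)}|\le\|n\|\,C^{k+1}(k!)^{3/2}$ on $I$, for all $k$.*
2. *For $B\ge1$ and $0<\mu\le1/2$,*
$$K(B,\mu)\le C\,[\log(B/\mu)]^{3/2}.$$
3. *There is a $B_0=B_0(g,I)$ such that, for all sufficiently small $\mu$,*
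$$K(B_0,\mu)\ge c\,[\log(1/\mu)]^{3/2}.$$
*This lower bound is achieved by silent readouts.*

The first statement shows that Result 1 fails for every $p>3/2$. The other two show that, at any fixed norm $B\ge B_0$, the best margin for $K$ stable fixed points is $\exp[-\Theta(K^{2/3})]$ for large $K$. At such a norm and for small $\mu$, requiring Gaussian entries and no outliers costs only a constant factor in capacity.

## V. Finite networks

**Result 3.** *For each silent readout $n$ constructed in Results 1 and 2, there are vectors $\mathbf n$, depending only on $J$ and $\mathbf m$, for which the following holds in probability as $N\to\infty$.*

1. *For every $g>0$, we have $\|\mathbf m\mathbf n^T\|\to\|n\|$. The empirical law of the pairs $(m_i,Nn_i)$ tends to that of two independent Gaussians. The spectral radius of $J+\mathbf m\mathbf n^T$ is at most $g+o(1)$.*
2. *For every $g>0$, solutions of Eq. (1) converge to those of Eq. (2) at each fixed time, in the sense of Appendix G.*
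3. *For $0<g<1/2$, the feedback function of the finite network converges to $f_n$ in $C^1(I)$. Each fixed point in the interior of $I$ with $f_n'<1$ gives a linearly stable fixed point of Eq. (1).*

For $0<g<1/2$ and any $K$, large networks therefore have, with high probability, $K$ stable fixed points at norm at most $B_0+o(1)$ and without outliers. For the line attractor, the drift along the segment tends to zero uniformly.

## VI. Discussion

We showed that a random network with one feedback loop of finite strength can hold a continuum of stable states in the limit of infinite size. The loop alone cannot. The correlations responsible are invisible both in the joint distribution of $(m_i,n_i)$ and in the outliers.

This does not contradict the results of Ref. [3] for the readouts constructed there, but it identifies the assumption behind them. Their recursion applies Gaussian integration by parts to $\mathbf n$, then to $J^T\mathbf n$, and so on. For a silent readout $n=Vw$, the first step is valid. The second is not, because $n\cdot V\phi(x)=w\cdot\phi(x)$ and $w\notin\mathcal G$. Gaussian entries of $\mathbf m$ and $\mathbf n$ are thus not enough to limit a network to one stable pair.

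Our results have several limits. They concern a neighborhood of the chosen segment, and other attractors may coexist with it. We have not estimated $B_0$, which may be large, or the rate at which the drift vanishes with $N$. For $g\ge1/2$, we prove stability only for the infinite network. Finally, we do not know whether common learning rules find the stabilizing terms of Sec. III D.

## Appendix A: The infinite network and its manifold

Start from $\mathcal G^{(0)}=\mathrm{span}(m,\xi)$. Let $\mathcal H^{(t)}$ be the square-integrable functions of $\mathcal G^{(t)}$, with $\mathcal H^{(-1)}=0$. Define $V$ on $\mathcal H^{(t)}\ominus\mathcal H^{(t-1)}$ by mapping an orthonormal basis to new independent standard Gaussians. Set $\mathcal G^{(t+1)}=\mathcal G^{(0)}\oplus V\mathcal H^{(t)}$. The spaces $\mathcal G$ and $\mathcal H$ are the closures of the increasing unions. For complex vectors, the dot product is extended bilinearly, while norms are Hermitian.

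We use the Wiener chaos decomposition [14]. It identifies $\mathcal H$ with the orthogonal sum of the symmetric tensor powers of $\mathcal G$. For a unit vector $u$, the tensor $u^{\otimes j}$ corresponds to the normalized Hermite polynomial of degree $j$ in $u$. Thus

$$\phi(\sigma u)=\sum_{j\text{ odd}}b_j(\sigma)\,u^{\otimes j}, \tag{A1}$$

with

$$\langle\phi^2\rangle=\sum_jb_j^2,\qquad \sigma^2\langle\phi'^2\rangle=\sum_jjb_j^2,\qquad \sigma a=b_1 .$$

In particular, $v\cdot\phi(x)=a\,v\cdot x$ for $v,x\in\mathcal G$. On the manifold, $Vw\cdot x=gf_w$ for every $w\in\mathcal H$, and hence

$$f_{Vw}=ga\,f_w. \tag{A2}$$

Equation (4) reads $\kappa^2/\sigma^2=1-g^2\langle\phi^2\rangle/\sigma^2$. Since $\tanh(t)/t$ decreases in $|t|$, the right side has positive derivative in $\sigma$ when $g>0$, and it tends to one. There is therefore a unique solution $\sigma(\kappa)$, and $\sigma'>0$. It is analytic by Appendix B.

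It follows that $\alpha(\kappa)\in(0,\pi/2)$ is analytic with nonzero derivative. Moreover, $r$ decreases to zero as $\kappa$ grows, and $da/d\sigma<0$.

Every solution of Eq. (3) lies on the sphere of radius $\sigma(\kappa)$, which the right side of Eq. (3) maps into itself. For two points of this sphere with correlation $\rho$,

$$g^2\|\phi(x)-\phi(\tilde x)\|^2=2g^2\sum_jb_j^2(1-\rho^j)\le r^2\|x-\tilde x\|^2 .$$

For $r<1$ the map is a contraction, so $x(\kappa)$ exists and is unique.

We also need the bound

$$\|gVRh\|\le r\|h\|,\qquad h\in\mathcal G. \tag{A3}$$

Write $x=\sigma u$ and $h=h_\parallel u+h_\perp$, with $h_\perp$ independent of $u$. Then

$$\|Rh\|^2=h_\parallel^2\,\mathbb E[u^2\phi'(\sigma u)^2]+\langle\phi'^2\rangle\|h_\perp\|^2 .$$

The expectation is at most $\langle\phi'^2\rangle$, because $\phi'(\sigma u)^2$ decreases in $|u|$. This proves Eq. (A3).

## Appendix B: Hermite coefficients

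**Lemma 1.** *For odd $j$, the function $b_j$ is holomorphic for $\Re\sigma>0$ and has no positive real zero. On each compact subset of this half-plane, there are constants such that $|b_j|\le Ce^{-c\sqrt j}$ for all $j$, and $|b_j|\ge e^{-C\sqrt j}$ for all large odd $j$.*

*Proof.* Insert $\tanh t=\int_0^\infty\sin(\omega t)/\sinh(\pi\omega/2)\,d\omega$ into the definition of $b_j$. With $\tau=\pi/(2\sigma)$,

$$b_j=\frac{\pm1}{\sigma\sqrt{j!}}\int_0^\infty\frac{t^je^{-t^2/2}}{\sinh\tau t}\,dt=\pm\frac{\gamma_j}{\sigma}\,\mathbb E\frac{S_j}{\sinh\tau S_j}.$$

Here $S_j$ is $\chi$-distributed with $j$ degrees of freedom, and $\gamma_j=2^{j/2-1}\Gamma(j/2)/\sqrt{j!}\asymp j^{-3/4}$. This gives the first claim.

The variables $S_j-\sqrt j$ have uniformly sub-Gaussian tails and converge in law to $\mathcal N(0,1/2)$. Also, $|S/\sinh\tau S|\le C(1+S)|e^{-\tau S}|$. Hence

$$j^{-1/2}e^{\tau\sqrt j}\;\mathbb E\frac{S_j}{\sinh\tau S_j}\longrightarrow2e^{\tau^2/4},$$

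locally uniformly for $\Re\tau>0$. The limit has no zeros, and both bounds follow. ∎

## Appendix C: Analytic approximations of the manifold

Let $u(\kappa)=x(\kappa)/\sigma(\kappa)$. Fix a compact interval $I'\subset(\kappa_{\min},\infty)$ that contains $I$ in its interior.

**Lemma 2.** *For each large integer $L$, there is a closed subspace $\mathcal G_L\ni m$ with the following property. The projection $u_L$ of $u$ onto $\mathcal G_L$ extends holomorphically to the $cL^{-1/4}$-neighborhood of $I'$, where*

$$\|u_L\|\le C,\qquad|u_L\cdot u_L-1|\le Ce^{-c\sqrt L}.$$

*Moreover, $\|u^{(k)}\|\le C^{k+1}(k!)^{3/2}$ on $I'$.*

*Proof.* Let $\mathcal G_L$ be the smallest closed subspace that contains $m$, and contains $VT$ for every tensor $T$ of degree at most $L$ over $\mathcal G_L$. These spaces increase with $L$. By minimality, $\mathcal G_L$ is spanned by $m$ and these vectors $VT$. Projecting Eq. (3) therefore gives

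$$u_L=m\cos\alpha+\frac g\sigma\,V\sum_{j\le L}b_j\,u_L^{\otimes j}.$$

The kernel $\rho_L=u_L(\kappa_1)\cdot u_L(\kappa_2)$ thus solves the scalar equation $\rho=\Phi_L(\rho)$, where

$$\Phi_L(\rho)=\cos\alpha_1\cos\alpha_2+\frac{g^2}{\sigma_1\sigma_2}\sum_{j\le L}b_j(\sigma_1)b_j(\sigma_2)\rho^j .$$

*Extension of the kernel.* Fix $\kappa_0\in I'$. Allow complex values with $|\kappa_i-\kappa_0|\le c_2L^{-1/4}$ and $|\rho-1|\le c_1L^{-1/2}$. For $j\le L$, we have $|\rho|^j\le e^{c_1\sqrt j}$. For small $c_1$, Lemma 1 then bounds the $j$th term of the sum by $Ce^{-c\sqrt j}$. Three estimates follow for large $L$, uniformly in $\kappa_0$.

- By dominated convergence, $\Phi_L'(\rho)\to r(\kappa_0)^2$. Hence $|\Phi_L'|\le\lambda$, for a fixed $\lambda$ with $\max_{I'}r^2<\lambda<1$.
- The function $\Phi_\infty(1)-1$ is holomorphic and symmetric in $(\kappa_1,\kappa_2)$ on a fixed neighborhood. It vanishes on the diagonal by Eq. (4). Hence $|\Phi_L(1)-1|\le C|\kappa_1-\kappa_2|^2+Ce^{-c\sqrt L}$.
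- On the domain for $L+1$, we have $|\Phi_{L+1}-\Phi_L|\le Ce^{-c\sqrt L}$.

For small $c_2$, the map $\Phi_L$ is thus a contraction of the disk $|\rho-1|\le c_1L^{-1/2}$. Its fixed point is holomorphic in $(\kappa_1,\kappa_2)$ and lies within $|\Phi_L(1)-1|/(1-\lambda)$ of one.

For real $\kappa_i$, the Cauchy–Schwarz inequality gives $|\Phi_L'|\le r(\kappa_1)r(\kappa_2)\le\lambda$ on $[-1,1]$. So $\rho_L$ obeys the same distance bound and coincides with this fixed point. We have obtained a holomorphic extension of $\rho_L$ with

$$|\rho_L|\le2,\qquad|\rho_L(\kappa,\kappa)-1|\le Ce^{-c\sqrt L},\qquad|\rho_{L+1}-\rho_L|\le Ce^{-c\sqrt L}.$$

*Extension of the curve.* A curve with a smooth kernel is smooth, and $\|u_L^{(k)}\|^2=\partial_1^k\partial_2^k\rho_L$ on the diagonal. Cauchy's estimates give $\|u_L^{(k)}\|\le Ck!\,(CL^{1/4})^k$. The Taylor series then provide the claimed extension.

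*Regularity of $u$.* We have $u_L\to u$, since $\rho_L(\kappa,\kappa)\to1$. The projections are nested, so $u_{L+1}-u_L$ has kernel $\rho_{L+1}-\rho_L$. Applying Cauchy's estimates to each increment yields

$$\|u^{(k)}\|\le C^{k+1}k!\sum_LL^{k/4}e^{-c\sqrt L}\le C^{k+1}(k!)^{3/2}.\qquad∎$$

Since $f_n=(\sigma/g)\,Vn\cdot u$ and $\sigma$ is analytic, this proves statement 1 of Result 2.

## Appendix D: Construction of the readout

We use $\alpha$ as a holomorphic coordinate near $I$. For small $y>0$, define the rectangles

$$U_y=\{\alpha:\ \mathrm{dist}(\Re\alpha,\alpha(I))\le\sqrt y,\ \ |\Im\alpha|\le y\}.$$

### 1. Polynomial approximation

**Lemma 3.** *Let $y$ be small, and let $F$ be holomorphic with $|F|\le1$ on $U_y$. For each integer $d\ge1$, there is an odd polynomial $Q$ of degree at most $2d$ such that $|Q|\le2d$ on $[-1,1]$ and*

$$|F(\alpha)-Q(\cos\alpha)|\le Cy^{-1}e^{-dy/10}\quad\text{on }U_{y/100}.$$

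*Proof.* The function

$$k(t)=\frac1{2\pi}\sin(dt)\cot(t/2)\cos^{2d}(t/2)$$

is a trigonometric polynomial of degree $2d$, bounded by $d/\pi$ on the real line. Set $P(\alpha)=\int F(\beta)k(\alpha-\beta)\,d\beta$, integrating over $U_y\cap\mathbb R$.

Let $\alpha\in U_{y/100}$ and $t=\alpha-\beta$. Choose a path that avoids $\alpha$, and split the sine into exponentials. Move the path to the lower boundary of $U_y$ for $e^{idt}$, and to the upper boundary for $e^{-idt}$. The pole at $\beta=\alpha$ contributes exactly $F(\alpha)$.

On the boundary, $|\cot(t/2)|\le C/y$ and

$$|\cos(t/2)|^2=\cos^2(\Re t/2)+\sinh^2(\Im t/2).$$

On the horizontal sides, the exponential is at most $e^{-0.99dy}$ and the cosine power is at most $e^{dy^2}$. On the vertical sides $|\Re t|\ge0.9\sqrt y$, so the corresponding bounds are $e^{0.01dy}$ and $e^{-0.18dy}$. Hence $|P-F|\le Cy^{-1}e^{-dy/10}$.

The combination $P(\alpha)+P(-\alpha)-P(\pi-\alpha)-P(\pi+\alpha)$ has the form $Q(\cos\alpha)$, with $Q$ odd and $|Q|\le2d$. In the three added terms, $\Re t$ stays a fixed distance from $2\pi\mathbb Z$, because $\alpha(I)\subset(0,\pi/2)$. These terms are therefore $O(e^{-cd})$. ∎

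### 2. Norm of a polynomial readout

**Lemma 4.** *Let $E\ni m$ be a subspace of $\mathcal G$ of dimension $D$, with $2\le D\le j$ and $j$ odd. Let $Q$ be an odd polynomial of degree at most $2d\le j$. There is a symmetric tensor $T$ of degree $j$ over $E$ such that, for real nonzero $v\in E$,*

$$T\cdot v^{\otimes j}=\|v\|^jQ\!\left(\frac{m\cdot v}{\|v\|}\right),\qquad\|T\|^2\le e^{4d^2/j}(2j)^{D+2}\max_{[-1,1]}|Q|^2 .$$

*Proof.* Give the unit sphere of $E$ its uniform probability measure. Expand $Q(m\cdot v)=\sum_lQ_l(v)$ in spherical harmonics of odd degrees $l\le2d$. By the Funk–Hecke formula [11], the kernel $(v\cdot v')^j$ acts on degree $l$ with eigenvalue

$$\Lambda_l=2^{-j}\binom{j}{\frac{j-l}2}\frac{\Gamma(\frac D2)\,\Gamma(\frac{j+l}2+1)}{\Gamma(\frac{j+l+D}2)}\ge e^{-l^2/j}(2j)^{-D-2}.$$

The inequality uses the entropy bound $2^{-j}\binom j{(j-l)/2}\ge e^{-l^2/j}/(j+1)$. The tensor

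$$T=\sum_l\Lambda_l^{-1}\int Q_l(v')\,v'^{\otimes j}\,dv'$$

has the required values, and $\|T\|^2=\sum_l\|Q_l\|_{L^2}^2/\Lambda_l$. ∎

### 3. Exact implementation

**Lemma 5.** *There is a $y_0>0$ with the following property. If $y\le y_0$ and $f$ is holomorphic with $|f|\le M$ on $U_y$, then $f=f_w$ on $I$ for some complex $w\perp\mathcal G$ with*

$$\|w\|\le M\exp(C/y^2).$$

*Proof.* We construct an approximation with a holomorphic residual, and then iterate. Let $A\ge1$ be a constant to be fixed below. Set $d=\lceil Ay^{-3}\rceil$, and let $j$ be the smallest odd integer with $j\ge d^{4/3}$. The constants $c,C$ in the first three steps do not depend on $A$, provided $y\le y_0(A)$.

*Step 1: a finite-dimensional projection.* Apply Lemma 2 with $L=\lceil1/y\rceil$, and let $\varrho\asymp y^{1/4}$ be the radius of the neighborhood obtained. Choose a $\varrho/4$-net of $I'$ with $O(y^{-1/4})$ points. Let $E\subset\mathcal G_L$ be spanned by $m$ and by the Taylor coefficients of $u_L$ at these points, up to order $\lceil y^{-1/2}\rceil$. Then $D=\dim E\le1/y$.

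Let $v$ be the projection of $u_L$ onto $E$. On $I$, it is also the projection of $u$. The values of $\kappa$ corresponding to $U_y$ lie within $Cy$ of $I'$, and so within $\varrho/2$ of the net. Taylor's theorem gives $\|u_L-v\|\le Ce^{-c/\sqrt y}$ there. Consequently, on $U_y$,

$$\eta:=\sqrt{v\cdot v}=1+O(e^{-c/\sqrt y}),\qquad\psi:=\arccos\frac{\cos\alpha}\eta=\alpha+O(e^{-c/\sqrt y}).$$

Both functions are holomorphic. Note that $m\cdot v=\cos\alpha$, which also forces $D\ge2$. By Rouché's theorem, $\psi$ has a holomorphic inverse on $U_{y/2}$ with values in $U_y$. Also, $\psi(U_{y/400})\subset U_{y/200}$.

*Step 2: an approximate readout.* Put $W=b_j\eta^j$. Since $j$ is polynomial in $1/y$, we have $\eta^j=1+o(1)$. Lemma 1 gives $e^{-C\sqrt j}\le|W|\le1$ on $U_y$.

The function $F=(f/W)\circ\psi^{-1}$ is thus bounded by $Me^{C\sqrt j}$ on $U_{y/2}$. Let $Q$ be its approximation from Lemma 3, and $T$ the corresponding tensor from Lemma 4. By Eq. (A1),

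$$f_T=b_j\,T\cdot v^{\otimes j}=W\,Q(\cos\psi)\quad\text{on }I .$$

*Step 3: norm and residual.* We have $d^2/j\le\sqrt j$, $(D+2)\log(2j)\le\sqrt j$ and $\sqrt j\le2A^{2/3}y^{-2}$. The residual $\tilde f=f-WQ(\cos\psi)$ is holomorphic on $U_{y/400}$. For a constant $C_1$ independent of $A$, Lemmas 3 and 4 give

$$\|T\|\le M\exp\frac{C_1A^{2/3}}{y^2},\qquad\sup_{U_{y/400}}|\tilde f|\le M\exp\frac{C_1A^{2/3}-A/20}{y^2}.$$

*Step 4: iteration.* Repeat the construction with $\tilde f$ and $y/400$ in place of $f$ and $y$. The bound on the norm of the tensor is multiplied by

$$\exp\frac{400^2C_1A^{2/3}-A/20}{y^2}.$$

Fix $A$ so large that the numerator is at most $-1$. The factor is then below $1/2$ at every stage. The tensors thus have a convergent sum $w$ that obeys the stated bound. The residuals tend to zero uniformly on $I$, so $f_w=f$. All degrees are at least three, so $w\perp\mathcal G$. ∎

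If $f$ is real on $I$, we replace $w$ by its real part.

On $U_y$ we have $|e^{i\omega\kappa}|\le e^{C|\omega|y}$ for real $\omega$. Apply Lemma 5 to $e^{i\omega\kappa}/(ga)$ with $y=\min(y_0,|\omega|^{-1/3})$, and use Eq. (A2). This gives silent readouts with feedback functions $\cos\omega\kappa$ and $\sin\omega\kappa$ on $I$, and with norms at most

$$C\exp(C|\omega|^{2/3}). \tag{D1}$$

Now let $f$ have Gevrey order $p$, where we may assume $1<p<3/2$. Multiply it by a cutoff of the same order that equals one on $I$, and extend the product periodically. Its Fourier coefficients are $O(\exp(-\delta|\omega|^{1/p}))$ for some $\delta>0$. Since $1/p>2/3$, the corresponding series of silent readouts converges in norm. This proves statement 1 of Result 1.

## Appendix E: Stabilization

### 1. Readouts that respond only to transients

Fix $\kappa\in I$, and let $h=z(1-zgVR)^{-1}m$, which exists for $|z|<1/r$ by Eq. (A3). Then $G_n=n\cdot Rh$ is the derivative of $n\cdot\phi(x)$ in the direction $h$, and

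$$h=z\,(m+gVRh). \tag{E1}$$

For every $\tilde h\in\mathcal G$, projecting $\tilde h$ onto $x$ gives

$$x\cdot gVR\tilde h=g^2\,\mathbb E[\phi(x)\phi'(x)\tilde h]=q\,x\cdot\tilde h,\qquad q=\frac{g^2}{\sigma^2}\,\mathbb E[x\phi(x)\phi'(x)].$$

Taking $\tilde h=x$ shows that $0<q\le r$. Equation (E1) now gives $x\cdot h=\kappa z/(1-qz)$, as in Ref. [3]. The derivative $\delta a$ of the mean slope in the direction $h$ therefore obeys

$$\frac{\delta a}a=-\frac\beta\kappa\,\frac z{1-qz},\qquad\beta=-\frac{\kappa^2}{a\sigma}\frac{da}{d\sigma}>0 .$$

On the manifold, $y_k=e_k\cdot x=\kappa(ga)^k$. Set $\ell_k=e_k\cdot h/y_k$. Differentiating the identity $e_k\cdot\phi(x)=a\,e_k\cdot x$ and using Eq. (E1), we find

$$\ell_0=z/\kappa,\qquad\ell_{k+1}=z\,(\ell_k+\delta a/a).$$

It follows that

$$\ell_{k+1}-\ell_k=-\frac{z^{k+1}}\kappa H,\qquad H(\kappa,z)=1-z+\frac{\beta z}{1-qz}. \tag{E2}$$

The function $H$ has no zero in $\mathbb D$. Indeed, $H=1$ at $z=0$. Elsewhere in $\mathbb D$, we have $\Re(1-z)\ge0$ and $\Re(1/z-q)>0$, so $\Re H>0$.

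For $k\ge1$ and $w\in\mathcal H$, define a tensor $T$ of degree three by

$$T\cdot x^{\otimes3}=(y_0y_{k+1}-y_1y_k)\,(Vw\cdot x),\qquad x\in\mathcal G .$$

By Eq. (A1), $T\cdot\phi(x)=b_3\sigma^{-3}\,T\cdot x^{\otimes3}$. The first bracket vanishes on the manifold. Hence $f_T=0$, and only the derivative of that bracket contributes to the gain. This derivative equals $y_0y_{k+1}(\ell_0+\ell_{k+1}-\ell_1-\ell_k)$, so Eq. (E2) yields

$$G_T=b_3\sigma^{-3}\kappa\,(ga)^{k+1}\,gf_w\;z(1-z^k)H .$$

The readout $VT$ is silent, and $f_{VT}=0$. Differentiating $VT\cdot\phi(x)=a\,VT\cdot x$ and using Eq. (E1) gives $G_{VT}=gaz\,G_T$.

The prefactor of $f_w$ is analytic and nonzero on $I$. By Lemma 5, $f_w$ can be any real analytic function. The polynomials $(1-z^k)/(1-z)$ span all polynomials in $z$. Thus, for every real polynomial $P(\kappa,z)$, there is a silent readout with zero feedback function and gain

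$$(1-z)\,z^2H(\kappa,z)P(\kappa,z). \tag{E3}$$

### 2. Proof of Eq. (6)

For a given readout $n$, let $Y=(G_n-zf_n')/(1-z)$. This function is continuous on $I\times\mathbb D$, holomorphic in $z$, real for real $z$, and zero at $z=0$.

On $\mathbb D$ we have $|z/(z+\delta)|\le1$ for $\delta>0$. Hence $Yz^2/(z+\delta)^2\to Y$ uniformly as $\delta\to0$. For fixed $\delta$, the function $Y/[(z+\delta)^2H]$ is a uniform limit of real polynomials. To see this, take Fejér means of its series in $z-\tfrac12$, and apply the Weierstrass theorem to the coefficients.

There is thus a $P$ with $|Y-z^2HP|\le\epsilon$. Subtracting the readout of Eq. (E3) from $n$ gives Eq. (6).

### 3. Spectrum of the Jacobian

The $L^2$ and $L^4$ norms are equivalent on $\mathcal G$, so the vector field in Eq. (2) has a Lipschitz derivative. At a fixed point, the Jacobian is a rank-one perturbation of $-1+gVR$. By Eq. (A3), a number $s$ with $\Re s>r-1$ belongs to its spectrum exactly when $G_n(\kappa,z)=1$.

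Assume Eq. (6) with $\epsilon<1$. For $\Re s\ge0$, the condition $G_n=1$ becomes

$$s\,(1-Y)=f_n'-1,\qquad|Y|<1 .$$

If $f_n'<1$, this forces $\Re s<0$, a contradiction. The spectrum then lies in the open left half-plane. If $f_n'>1$, then $G_n(\kappa,0)=0$ and $G_n(\kappa,1)>1$, so there is a real eigenvalue $s>0$. The principles of linearized stability and instability give statement 2 of Result 1.

For $f_n\equiv\kappa$, we use the theorem on normally stable equilibria [15, Theorem 2.1]. Its assumptions are that the nearby equilibria form a finite-dimensional $C^1$ manifold tangent to the kernel of the Jacobian, that zero is semisimple, and that the remaining spectrum has negative real part. Its conclusion is that the equilibrium is stable, and that nearby solutions converge exponentially to equilibria.

Here $|1-G_n|\ge(1-\epsilon)|1-z|$ on $\mathbb D$. So $s=0$ is the only spectral point with $\Re s\ge0$, and it is a simple zero of $1-G_n$. The resolvent has a simple pole of rank one there, which makes the eigenvalue algebraically simple. Its eigenvector is $x'(\kappa)$. By uniqueness in Eq. (3), all equilibria near an interior point lie on the segment. This proves statement 3 of Result 1.

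## Appendix F: Counting fixed points

*Upper bound.* Let $F=f_n-\kappa$ with $\|n\|\le B$. Suppose a subinterval of length at most $\delta$ contains $k+1$ zeros of $F$, with $k\ge1$. By Rolle's theorem, $F'$ has $k$ zeros there. The interpolation remainder formula and statement 1 of Result 2 give, on this subinterval,

$$|F'|\le\frac{\delta^k}{k!}\max|f_n^{(k+1)}|\le C_2B\,(C_2\delta\sqrt k)^k,$$

for a constant $C_2\ge1$. Choose $k=\lfloor\log(C_2B/\mu)\rfloor+1$ and $\delta=1/(eC_2\sqrt k)$. Then $|F'|<\mu$ on the subinterval. Hence no such subinterval contains $k+1$ fixed points of margin at least $\mu$. Covering $I$ gives $K\le k\lceil|I|/\delta\rceil\le Ck^{3/2}$, which is statement 2.

*Lower bound.* Let $n_0$ be a silent line attractor readout that satisfies Eq. (6) with $\epsilon=1/4$. For $\omega\ge1$, let $n_\omega$ be the silent readout for $\sin\omega\kappa$ from Eq. (D1). By Eqs. (5) and (A3), every readout obeys

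$$|G_n-zf_n'|\le|1-z|\,\|n\|\sum_kkr^k\le C\|n\|\,|1-z|\quad\text{on }I\times\mathbb D .$$

Set $n=n_0+\delta n_\omega$, with $\delta=\exp(-C_3\omega^{2/3})$ and $C_3$ large. Then $\|n\|\le B_0:=\|n_0\|+1$, and Eq. (6) holds with $\epsilon=1/2$.

The feedback function is $\kappa+\delta\sin\omega\kappa$. At least $\omega|I|/2\pi-1$ of its fixed points in the interior of $I$ have margin $\delta\omega\ge\delta$. They are stable by Appendix E. Choosing $\omega$ so that $\delta=\mu$ proves statement 3.

## Appendix G: Convergence of finite networks

### 1. Representing vectors

Write $\|\mathbf v\|_N=\|\mathbf v\|/\sqrt N$. Call $v\in\mathcal H$ *elementary* if it is built from $m$ and $\xi$ in finitely many steps, using linear combinations, $V$, and bounded Lipschitz functions of several variables. By Appendix A, bounded elementary variables are dense in $\mathcal H$. Performing the same steps entrywise on $\mathbf m$ and an independent standard Gaussian vector $\boldsymbol\xi$, with $J/g$ in place of $V$, defines a vector $\mathbf v$.

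We use two published results.

- For finitely many elementary vectors, the empirical average of any polynomially bounded continuous function of their entries converges almost surely to the corresponding expectation [16, Theorem 5.4].
- For each fixed $k$, $\limsup_N\|J^k\|\le(k+1)g^k$ almost surely, in operator norm [17].

We say that $\mathbf w$ *represents* $w$ if, for every $\delta>0$, some elementary $v$ has $\|w-v\|<\delta$, and $\|\mathbf w-\mathbf v\|_N<\delta$ with probability tending to one. Every $w$ has a representative, obtained by letting the elementary approximation improve sufficiently slowly with $N$. Our readouts do not involve $\xi$, so their representatives $N\mathbf n$ can be chosen to depend only on $J$ and $\mathbf m$.

By the two cited results, scalar products and joint empirical laws of representatives converge. Representation is preserved by linear combinations, by $\phi$, and by $J$, which corresponds to $gV$. It is also preserved by the product $\phi'(x)h$. Indeed, for elementary approximations $\tilde x,\tilde h$ with $\tilde h$ bounded,

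$$\|\phi'(\mathbf x)\mathbf h-\phi'(\tilde{\mathbf x})\tilde{\mathbf h}\|_N\le\|\mathbf h-\tilde{\mathbf h}\|_N+\|\tilde{\mathbf h}\|_\infty\|\mathbf x-\tilde{\mathbf x}\|_N .$$

### 2. Proof of Result 3

*Statement 1.* Convergence of the norm and of the empirical law follows from representation. For the spectrum, fix $\delta>0$ and choose $k_0$ with $(k_0+1)g^{k_0}<(g+\delta/2)^{k_0}$. By submultiplicativity, with probability tending to one, $\|J^k\|\le C_\delta(g+\delta/2)^k$ for all $k$.

An eigenvalue with $|\lambda|\ge g+\delta$ must then satisfy the outlier equation [3]

$$1=\sum_{k\ge0}\lambda^{-k-1}\,\mathbf n^TJ^k\mathbf m .$$

Each overlap tends to zero, and the series is dominated geometrically. The right side thus tends to zero uniformly in $\lambda$, which excludes such eigenvalues.

*Statement 2.* Suppose $\mathbf x(0)$ represents $x(0)$. Each Euler iterate of Eq. (1) then represents the corresponding iterate of Eq. (2). Both vector fields vanish at the origin and are globally Lipschitz, with constants that are bounded with probability tending to one. Letting the step size tend to zero shows that $\mathbf x(t)$ represents $x(t)$.

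*Statement 3.* For $g<1/2$, the norm $\|J\|$ is below a constant smaller than one, with probability tending to one. The map $\mathbf x\mapsto J\phi(\mathbf x)+\kappa\mathbf m$ is then a uniform contraction. Its fixed point $\mathbf x(\kappa)$ represents $x(\kappa)$ and is uniformly Lipschitz in $\kappa$.

The finite-size feedback function and each coefficient of Eq. (5) therefore converge at every $\kappa$. The estimates depend on $\kappa$ only through the distance of $\mathbf x(\kappa)$ from an elementary vector. A finite cover of $I$ thus makes the convergence uniform. The series in Eq. (5) is dominated geometrically, so the finite-size gain converges uniformly on $I\times\mathbb D$. At $z=1$, this is convergence of the derivative of the feedback function.

An interior fixed point with $f_n'<1$ is a simple zero of $f_n-\kappa$, and hence persists. By Appendix E, $1-G_n$ has no zero in $\mathbb D$ at this point. The same then holds for the finite network. Since $\|J\|<1$, the matrix determinant lemma shows that its Jacobian has no eigenvalue with $\Re s\ge0$. ∎
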